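# Local Oscillatory Synchronization by Velocity Coupling on All Rooted Digraphs: Classification of the Confining Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonic oscillators coupled through relative velocities follow a virtual leader on every fixed weighted digraph with a spanning tree rooted at the leader. This paper determines which conservative nonlinear oscillators share this property locally. Let the potential be smooth on $\mathbb R^m$ and confining, that is, tending to infinity at infinity. We prove that synchronization is locally exponential for every leader motion and every such graph if and only if the potential is an orthogonal sum of a positive definite quadratic part and affine Toda potentials. For any other smooth confining potential, the linearized error grows exponentially on some directed ring, for a set of leader motions of positive measure. The admissible potentials give an observer-free adaptive scheme that locally synchronizes uncertain mechanical systems. Among them, only the quadratic ones synchronize globally on all these graphs.

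## I. Introduction

A network of mechanical systems may be asked to agree on a rest position or on a sustained oscillation. A basic result on the second problem is due to Ren [1]: harmonic oscillators coupled through relative velocities synchronize on every digraph with a spanning tree, whatever the positive weights. Wang [2] carried this over to uncertain Euler–Lagrange systems with a virtual leader, by placing the linear restoring force under an integral in the Slotine–Li reference velocity [3]. That scheme needs no knowledge of the graph and, unlike the designs in [4], [5], no exchange of controller states.

Nonlinear restoring forces generate richer motions, and [2] discusses them as alternative ways to produce oscillations. The corresponding results, however, restrict the network. The pendulums in [6] interact on balanced graphs, and the Lipschitz nonlinearities in [7] must be dominated by the coupling. It is therefore natural to ask which forces can replace the linear one when neither the graph nor its weights are restricted.

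In this paper we answer this question for smooth confining potentials in any dimension, with fixed graphs and local exponential stability of every leader motion. Apart from harmonic modes, the admissible potentials are indexed by the affine Dynkin diagrams. With one degree of freedom, the forces are, up to translation,
$$\omega^2q,\qquad c\sinh(\beta q),\qquad c\,(e^{2\beta q}-e^{-\beta q})\qquad(\omega>0,\ c\beta>0). \tag{1}$$
In the language of [8], these oscillators have a negative master stability function on the whole open right half plane.

The potentials themselves and their Lax pairs are due to Bogoyavlensky [9]. Related lists arise from integrability, for scalar Klein–Gordon equations [10] and for sums of exponentials [11], [12], and from the absence of particle production for one or two fields [13]. Links between special scalar potentials and reflectionless or Lamé fluctuation operators appear in [14], [15]. Our hypothesis is stability alone: no integrability, analyticity, growth bound or exponential form is assumed. The necessity proof starts from Kotani's method [16] and Marchenko's representation of reflectionless operators (see [17]). Its last step isolates dominant exponentials, in the spirit of [12]. To our knowledge, both directions of the classification are new.

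## II. Preliminaries

### A. Graph Theory

The leader has index $0$ and the followers have indices $1,\dots,n$. The constant weight $w_{ij}\ge0$ is positive when follower $i$ measures agent $j\ne i$. The graph is *rooted* if it has a spanning tree rooted at $0$. Define $H\in\mathbb R^{n\times n}$ by $H_{ii}=\sum_{j=0}^nw_{ij}$ and $H_{ij}=-w_{ij}$ for $i\neq j$.

*Lemma 1:* For a rooted graph, all eigenvalues of $H$ have positive real part. Every $\lambda$ with $\operatorname{Re}\lambda>0$ and $\operatorname{Im}\lambda>0$ is such an eigenvalue for a directed ring whose members all measure the leader.

*Proof:* The first statement is standard [2, Lemma 1]. A ring with weight $w$ and leader weight $b$ has the eigenvalue $b+w(1-e^{-2\pi\mathrm i/n})$. Take $n$ large, $w=\operatorname{Im}\lambda/\sin(2\pi/n)$ and $b=\operatorname{Re}\lambda-\operatorname{Im}\lambda\,\tan(\pi/n)$. ∎

### B. Equations of Motion of Mechanical Systems

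Follower $i$ has position $q_i\in\mathbb R^m$ and dynamics
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i$$
with smooth coefficients. As usual, $M_i$ is symmetric and uniformly positive definite, $\dot M_i-2C_i$ is skew-symmetric, and $M_i\dot v+C_iv+g_i=Y_i(q_i,\dot q_i,v,\dot v)a_i$ with a known smooth regressor $Y_i$ and an unknown constant vector $a_i$.

### C. Affine Toda Potentials

A finite family of nonzero vectors is *obtuse* if $\alpha_j\cdot\alpha_k\le0$ for $j\ne k$. It is *connected* if it does not split into two nonempty mutually orthogonal parts.

If a connected obtuse family satisfies $\sum t_j\alpha_j=0$, comparing squared norms gives $\sum|t_j|\alpha_j=0$. Taking inner products then shows that either all $t_j$ vanish or none does. Hence every proper subfamily is independent, and a dependent family has one relation up to scale, with positive coefficients.

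An *affine Toda potential* on $\mathbb R^r$, $r\ge1$, is
$$V(q)=\sum_{j=0}^r c_je^{\alpha_j\cdot q},\qquad c_j>0,\qquad -\frac{2\alpha_j\cdot\alpha_k}{|\alpha_j|^2}\in\{0,1,2,\dots\}\quad(j\ne k), \tag{2}$$
where the $\alpha_j$ are connected and span $\mathbb R^r$. It is confining and has a positive definite Hessian. A potential on $\mathbb R^m$ is *of Toda type* if, up to a translation and a constant, it is a sum of positive definite quadratic forms and affine Toda potentials on the factors of an orthogonal decomposition of $\mathbb R^m$.

The integers in (2) define a Cartan matrix of affine type. Its derived Kac–Moody algebra modulo the center is a real graded Lie algebra $\mathfrak g=\bigoplus_{k\in\mathbb Z}\mathfrak g_k$, with a positive definite inner product that makes the grading orthogonal [18, Theorems 2.2 and 11.7]. Here $\mathfrak g_0=\mathbb R^r$ is abelian, and there are orthonormal $E_j\in\mathfrak g_1$, $F_j\in\mathfrak g_{-1}$ such that, for $h\in\mathfrak g_0$,
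$$[h,E_j]=(\alpha_j\cdot h)E_j,\qquad [h,F_j]=-(\alpha_j\cdot h)F_j,\qquad [E_j,F_k]=\delta_{jk}\alpha_j,$$
$$(\operatorname{ad}h)^*=\operatorname{ad}h,\qquad(\operatorname{ad}E_j)^*=\operatorname{ad}F_j.$$
By the loop realization [18, Theorems 7.4 and 8.3], $\operatorname{ad}h$ has finitely many eigenvalues. The irreducible modules in $\mathfrak g$ of each triple $E_j,F_j,\alpha_j$ therefore have bounded dimension, so all these operators are bounded.

### D. Moment Sequences

A real sequence $(s_k)_{k\ge0}$ is a *moment sequence* if all Hankel matrices $(s_{j+k})$ are positive semidefinite. We use two classical facts.

**(M1)** (Bernstein–Widder; see [19, Ch. VI].) If $f\in C^\infty(\mathbb R)$ and $(f^{(k)}(t))_k$ is a moment sequence for every $t$, then $f(t)=\int e^{t\tau}d\mu(\tau)$ for a unique positive measure. In particular, $f$ extends to an entire function.

**(M2)** (First step of the Jacobi continued fraction [20].) Let $G=\sum(-1)^ks_k\lambda^{-k-1}$ be the formal series of a moment sequence with $s_0>0$. Then $s_0\lambda+s_1-s_0^2/G$ is again the series of a moment sequence.

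## III. Adaptive Oscillatory Synchronization

Let $V\in C^\infty(\mathbb R^m)$ be confining and write $Q=\nabla^2V$. The leader obeys
$$\ddot q_0=-\nabla V(q_0),$$
so its motions are bounded. We replace the linear force in the scheme of [2] by $\nabla V$:
$$\dot q_{r,i}=-\sum_jw_{ij}(q_i-q_j)-z_i,\qquad \dot z_i=\nabla V(q_i),\qquad s_i=\dot q_i-\dot q_{r,i}, \tag{3}$$
$$\tau_i=-K_is_i+Y_i\hat a_i,\qquad \dot{\hat a}_i=-\Gamma_iY_i^Ts_i. \tag{4}$$
Here $K_i,\Gamma_i$ are symmetric positive definite and $Y_i=Y_i(q_i,\dot q_i,\dot q_{r,i},\ddot q_{r,i})$.

With $\tilde q_i=q_i-q_0$, $\tilde z_i=z_i+\dot q_0$ and $\Delta a_i=\hat a_i-a_i$, the closed loop satisfies
$$\begin{aligned}&\dot{\tilde q}=-(H\otimes I)\tilde q-\tilde z+s,\qquad \dot{\tilde z}_i=\nabla V(q_0+\tilde q_i)-\nabla V(q_0),\\ &M_i\dot s_i+C_is_i=-K_is_i+Y_i\Delta a_i.\end{aligned} \tag{5}$$
On the invariant set $s=0$, $\Delta a=0$, it reduces to the velocity-coupled network
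$$\ddot q_i=-\nabla V(q_i)-\sum_jw_{ij}(\dot q_i-\dot q_j). \tag{6}$$

*Definition 1:* $V$ is *universal* if, for every leader motion and every rooted graph of any size, there are $C,c,r>0$ such that solutions of (6) satisfy
$$|(\tilde q,\dot{\tilde q})(t)|\le Ce^{-ct}|(\tilde q,\dot{\tilde q})(0)|\quad(t\ge0)$$
whenever $|(\tilde q,\dot{\tilde q})(0)|\le r$.

A similarity transformation that makes $H$ triangular turns the linearization of (6) into a cascade of the systems
$$\ddot y+\lambda\dot y+Q(q_0(t))y=0,\qquad y\in\mathbb C^m, \tag{7}$$
where $\lambda$ runs over the eigenvalues of $H$. Let $\Psi_\lambda(t,t_0)$ be the transition matrix of (7).

*Lemma 2:* Let $V$ be of Toda type and fix any leader motion. Then (7) is uniformly exponentially stable if $\operatorname{Re}\lambda>0$. Its solutions grow at most linearly if $\lambda\ne0$ is imaginary.

*Proof:* The equation splits along the orthogonal factors. On a harmonic mode, the characteristic roots satisfy $\mu+\omega^2/\mu=-\lambda$, which gives both claims. It remains to treat (2).

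*Step 1: a Riccati solution.* Put $\mathcal E=\sum\sqrt{c_j}\,e^{\alpha_j\cdot q_0/2}E_j$ and define $\mathcal F$ in the same way from the $F_j$. Then $\dot{\mathcal E}=\frac12[\dot q_0,\mathcal E]$, $\dot{\mathcal F}=-\frac12[\dot q_0,\mathcal F]$ and $\ddot q_0=-[\mathcal E,\mathcal F]$. Equivalently,
$$\dot L=[L,W],\qquad L=\dot q_0+\mathcal E+\mathcal F,\qquad W=\tfrac12(\mathcal E-\mathcal F).$$
Let $\mathcal H$ be the complexified completion of $\bigoplus_{k>0}\mathfrak g_k$. Let $J$ and $A$ be the compressions of $\operatorname{ad}L$ and $\operatorname{ad}W$ to $\mathcal H$, and let $B=\operatorname{ad}\mathcal E:\mathbb C^r\to\mathcal H$. These operators are bounded uniformly in time, with $J^*=J$, $A^*=-A$ and $B^*B=Q$. Two blocks of $\operatorname{ad}\dot L=[\operatorname{ad}L,\operatorname{ad}W]$ read
$$\dot J=JA-AJ-BB^*,\qquad \dot B=\tfrac12JB-AB.$$
For nonreal $\lambda$, set $R=(\lambda+J)^{-1}$ and $G=B^*RB$. Then $G^T=G$ and $\dot R=RA-AR+RBB^*R$. The terms containing $A$ cancel in $\dot G$, leaving $\dot G=B^*JRB+G^2$. Thus
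$$\dot G=Q-\lambda G+G^2. \tag{8}$$
Consequently (7) is equivalent to
$$\dot y=-Gy+v,\qquad \dot v=(G-\lambda)v. \tag{9}$$

*Step 2: dissipation.* Let $\sigma=\operatorname{Re}\lambda\ge0$, let $\dot y=-Gy$, and put $\xi=RBy$. The formulas above give $\dot y=-B^*\xi$ and $\dot\xi=-A\xi+\frac12By-\frac\lambda2\xi$. Therefore $U=|y|^2+2\|\xi\|^2$ satisfies
$$\dot U=-2\sigma\|\xi\|^2.$$
Since $(\lambda+J)\xi=By$ and $Q(q_0(t))$ is uniformly positive definite, we have $c|y|\le\|\xi\|\le C|y|/|\operatorname{Im}\lambda|$. Here and below, the constants are uniform for bounded $\lambda$. Thus $-\sigma U\le\dot U\le-2c_1\sigma U$ for some $c_1\in(0,\frac12)$. For $\theta=t-t_0\ge0$, the transition matrix $\Phi$ of $\dot y=-Gy$ obeys
$$\|\Phi\|\le\frac{Ce^{-c_1\sigma\theta}}{|\operatorname{Im}\lambda|},\qquad \|\Phi^{-1}\|\le\frac{Ce^{\sigma\theta/2}}{|\operatorname{Im}\lambda|}.$$
Because $G^T=G$, the second equation in (9) has transition matrix $e^{-\lambda\theta}\Phi^{-T}$. Variation of constants and $\|G\|\le C/|\operatorname{Im}\lambda|$ now give
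$$\|\Psi_\lambda(t,t_0)\|\le C|\operatorname{Im}\lambda|^{-4}(1+\theta)e^{-c_1\sigma\theta}. \tag{10}$$

*Step 3: real $\lambda_0>0$.* On the circle $|\lambda-\lambda_0|=\lambda_0/2$, the polynomial $\pi(\lambda)=(\lambda-\lambda_0)^2-\lambda_0^2/4$ has modulus $\lambda_0|\operatorname{Im}\lambda|$. The maximum principle for the entire function $\pi^4\Psi_\lambda$, together with (10), gives $\|\Psi_{\lambda_0}(t,t_0)\|\le C(1+\theta)e^{-c_1\lambda_0\theta/2}$. ∎

To state the synchronization result, put $\Theta_i=\frac12s_i^TM_is_i+\frac12\Delta a_i^T\Gamma_i^{-1}\Delta a_i$.

*Theorem 1:* Every potential of Toda type is universal. For such a potential, each leader motion and each rooted graph, there is also $r>0$ with the following property. If
$$|\tilde q(0)|^2+|\tilde z(0)|^2+\sum_i\frac{\Theta_i(0)}{\lambda_{\min}(K_i)}\le r^2, \tag{11}$$
then under (3) and (4) all signals are bounded, $q_i-q_0\to0$ and $\dot q_i-\dot q_0\to0$. The number $r$ does not depend on the follower dynamics or on $K_i,\Gamma_i$.

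*Proof:* Let $\chi=(\tilde q,\tilde z)$. By Lemmas 1 and 2, the linearized $\chi$-system with $s=0$ is uniformly exponentially stable, and its coefficients are bounded. It therefore has a quadratic Lyapunov function $U(t,\chi)$ comparable to $|\chi|^2$ [21, Theorem 4.12]. The nonlinear remainder is $O(|\chi|^2)$ uniformly in time. Hence, along (5) and in a fixed ball about $\chi=0$,
$$\dot U\le-c|\chi|^2+C|s|^2.$$
Taking $s=0$ proves universality.

In general, skew-symmetry gives $\dot\Theta_i=-s_i^TK_is_i$. So $s_i$ and $\hat a_i$ are bounded, and $\int|s_i|^2dt\le\Theta_i(0)/\lambda_{\min}(K_i)$. For small $r$, condition (11) keeps $\chi$ in the ball and gives $\chi\in L_2$. Then $\dot\chi$, $\dot q_{r,i}$ and $\ddot q_{r,i}$ are bounded, and so is $\dot s_i$ by (5). Barbalat's lemma yields $\chi\to0$ and $s\to0$, and (5) gives $\dot{\tilde q}\to0$. ∎

*Remark 1:* Each follower can choose $z_i(0)$ from its own measurements so that $s_i(0)=0$. Given any bound on the parameter errors, (11) then holds for small initial position and velocity errors once the $K_i$ or the $\Gamma_i$ are large enough.

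## IV. Necessity of the Toda Structure

The necessity proof has three parts. Stability first yields pointwise inequalities on $V$. These force $V$ to be a quadratic plus finitely many exponentials, and then they force the integrality in (2).

For any smooth $V$, not necessarily confining, let a dot on a function of $(q,p)$ denote $p\cdot\nabla_q-\nabla V\cdot\nabla_p$. The series $G=\sum(-1)^kS_k\lambda^{-k-1}$ solves (8) exactly when
$$S_0=Q,\qquad S_{k+1}=\dot S_k+\sum_{i+j=k-1}S_iS_j. \tag{12}$$
Call $V$ *moment-positive* if $(v^TS_k(q,p)v)_k$ is a moment sequence for all $q,p,v\in\mathbb R^m$.

This property is preserved by rigid motions, additive constants, $C^\infty_{\rm loc}$ limits and passage to an orthogonal summand. It is also preserved by $V(q)\mapsto cV(dq)$ with $c,d>0$, which multiplies $S_k$ by $(\sqrt c\,d)^{k+2}$ at corresponding points.

We say that $\lambda$ is *nonexpanding* if $\limsup_{t\to\infty}t^{-1}\log\|\Psi_\lambda(t,0)\|\le0$ for Lebesgue almost every initial state of the leader.

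### A. Moment Inequalities

*Lemma 3:* Let $V$ be smooth and confining. Suppose that every $\lambda$ in the open first quadrant is nonexpanding, or that every $\lambda\in\mathrm i(0,\infty)$ is nonexpanding. Then $V$ is moment-positive.

*Proof:* We adapt the arguments of [16], [17]. Let $X=\{(q,p):\frac12|p|^2+V(q)<h_0\}$, with $h_0>\min V$ arbitrary. Let $\langle\cdot\rangle$ be the Lebesgue mean over $X$, which the leader's flow preserves. Put $\bar Q=\sup_X\|Q\|$.

With $\psi=e^{\lambda t/2}y$ and $\zeta=\lambda^2/4$, equation (7) becomes $\ddot\psi=(\zeta-Q)\psi$. For $\zeta\notin(-\infty,\bar Q]$ and initial state $x$, Weyl theory (see [16]) provides complex symmetric matrices $N_1(\zeta,x)$ and $N_2(\zeta,x)$. The solutions that are square integrable at $-\infty$ are those with $\dot\psi=N_1\psi$, and $N_2$ plays the same role at $+\infty$. These matrices have the following properties:

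- They are holomorphic in $\zeta$, real for $\zeta>\bar Q$, and jointly continuous for $x\in\bar X$.
- $N_1=\sqrt\zeta\,I+o(1)$ as $\zeta\to+\infty$.
- $\dot N_j+N_j^2=\zeta-Q$ along the flow.
- If $\eta=\operatorname{Im}\zeta>0$, then $P_1=\operatorname{Im}N_1$ and $P_2=-\operatorname{Im}N_2$ are positive definite.

Take $\eta>0$ and put $D=N_1-N_2$. The Riccati equations give
$$\tfrac{d}{dt}\log\det D=-\operatorname{tr}(N_1+N_2),$$
$$\tfrac d{dt}\operatorname{tr}(D^{-1}\partial_\zeta N_1)=\operatorname{tr}D^{-1}-\operatorname{tr}\partial_\zeta N_1,$$
$$\tfrac d{dt}\log\det P_j=(-1)^{j+1}\eta\operatorname{tr}P_j^{-1}-2\operatorname{tr}\operatorname{Re}N_j.$$
Each left side has mean zero. Hence the harmonic function $\gamma(\zeta)=\langle\operatorname{tr}\operatorname{Re}N_1\rangle$ satisfies
$$\langle\operatorname{tr}P_j^{-1}\rangle=2\gamma/\eta>0,\qquad \partial_\eta\gamma=-\langle\operatorname{tr}\operatorname{Im}D^{-1}\rangle.$$
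Writing $D=D_0+\mathrm iP$ with $P=P_1+P_2$, we obtain
$$\frac\gamma\eta-\partial_\eta\gamma=\Big\langle\operatorname{tr}\Big[\tfrac14(P_1^{-1}+P_2^{-1})-(P+D_0P^{-1}D_0)^{-1}\Big]\Big\rangle. \tag{13}$$
Comparing both terms with $P^{-1}$ shows that the integrand is nonnegative, and that it vanishes only if $P_1=P_2$ and $D_0=0$.

By subadditivity, $\ell(\lambda)=\lim_t t^{-1}\langle\log\|\Psi_\lambda(t,0)\|\rangle$ is an infimum of continuous functions, so it is upper semicontinuous. It is nonpositive at nonexpanding $\lambda$, by Fatou's lemma. The solution of $\dot\Xi=N_1\Xi$, $\Xi(0)=I$, has $\langle\log|\det\Xi(t)|\rangle=t\gamma$. Therefore
$$0<\gamma(\lambda^2/4)\le m\big(\ell(\lambda)+\tfrac12\operatorname{Re}\lambda\big)$$
in the open first quadrant.

Under either hypothesis, $\gamma$ thus tends to zero at each point of the negative $\zeta$-axis. By Schwarz reflection, $\gamma/\eta$ stays bounded there and (13) tends to zero as $\eta\downarrow0$. The $N_j$ have finite boundary values almost everywhere. Fatou's lemma shows that, for almost every $x$ and $\zeta<0$, the limits of the $P_j$ are invertible and
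$$N_1(\zeta+\mathrm i0)=\overline{N_2(\zeta+\mathrm i0)}.$$

Define $N(\lambda)$ as $N_1(\lambda^2/4)$ in the first quadrant and $N_2(\lambda^2/4)$ in the second. Both pieces have positive imaginary part. For almost every $x$, their boundary values agree almost everywhere on $\mathrm i(0,\infty)$. Morera's theorem, applied to their bounded Cayley transforms, joins them into one Herglotz function. It is real for real $|\lambda|>2\sqrt{\bar Q}$, so its Herglotz representation and its asymptotics give
$$G:=\frac\lambda2I-N(\lambda)=\int\frac{d\rho_x(\tau)}{\lambda+\tau},$$
with a positive semidefinite measure $\rho_x$ supported in $|\tau|\le2\sqrt{\bar Q}$. Continuity in $x$ and weak compactness extend this representation to all $x\in X$. Since $G$ solves (8), the moments of $\rho_x$ are the matrices (12). ∎

*Lemma 4:* Let $V$ be moment-positive. For all $q,u$ there is a positive semidefinite matrix measure $\mu_{q,u}$ with
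$$Q(q+su)=\int e^{s\tau}d\mu_{q,u}(\tau)\qquad(s\in\mathbb R). \tag{14}$$
Moreover,
$$(\nabla V\cdot\nabla)Q\le Q^2. \tag{15}$$
If $V$ is confining, then $Q>0$, and $\operatorname{tr}Q$ and all $v^TQv$ with $v\neq0$ are log-convex.

*Proof:* By (12), $t^{-k}S_k(q,tu)\to(u\cdot\nabla)^kQ(q)$ as $t\to\infty$. Now (M1) and polarization give (14). Inequality (15) is $S_2(q,0)\ge0$. If $v^TQv$ vanishes at one point, then by (14) it vanishes everywhere. In that case $V$ is affine along $v$ and is not confining. Log-convexity follows from (14) and Hölder's inequality. ∎

### B. Exponential Structure

*Lemma 5:* A confining moment-positive potential has the form
$$V(q)=\sum_{\alpha\in\mathcal A}c_\alpha e^{\alpha\cdot q}+\tfrac12q^TQ_\infty q+b\cdot q+\text{const}, \tag{16}$$
where $\mathcal A$ is a finite, possibly empty, obtuse family, $c_\alpha>0$, $Q_\infty\ge0$, and $Q_\infty\alpha=0$ for $\alpha\in\mathcal A$.

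*Proof:* Place the minimum of $V$ at the origin. Write $g=\nabla V$, $\hat g=g/|g|$ and $\Lambda=\operatorname{tr}Q$. A *half-tube* of direction $u$ is a set $\{q+su:q\in K,\ s\ge0\}$ with $K$ bounded. A convex function that is bounded above on an unbounded subset of such a half-tube is everywhere nonincreasing in the direction $u$.

Call $\alpha\ne0$ a *wall* if, for some $c_\alpha>0$, the matrix $Q_\alpha=Q-c_\alpha e^{\alpha\cdot q}\alpha\alpha^T$ is bounded on every half-tube of direction $\alpha$, and $\alpha^TQ_\alpha(s\alpha)\alpha\to0$ as $s\to\infty$. Let $\mathcal A$ be the set of walls.

*Step 1: the walls are pairwise obtuse, and hence finite in number.* Two walls with the same direction coincide. Let $\alpha,\beta$ be linearly independent walls, and choose $w\perp\alpha$ with $w\cdot\beta\ne0$. Then $w^TQw$ is nonincreasing in the direction $\alpha$. The same holds for
$$\lim_{s\to\infty}e^{-s|\beta|^2}w^TQ(q+s\beta)w=c_\beta(w\cdot\beta)^2e^{\beta\cdot q}.$$
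Therefore $\alpha\cdot\beta\le0$.

*Step 2: gradient lines straighten.* Fix $\delta>0$ and put
$$\Omega_M=\{q:|g(q)|\ge M\Lambda(0)\delta^{-1}e^{\delta|q|}\}.$$
On $\Omega_1$ we have $k:=\Lambda/|g|\ge\delta$. To see this, define $\beta$ by $\Lambda(q)=\Lambda(0)e^{\beta|q|}$. Log-convexity gives $|g(q)|\le\Lambda(0)\int_0^{|q|}e^{\beta s}ds$. This forces $\beta>\delta$, and then $|g(q)|\le\Lambda(q)/\beta$.

Let $\Pi=I-\hat g\hat g^T$ and $\kappa=\operatorname{tr}(\Pi Q)=|g|\operatorname{div}\hat g\ge0$. In Steps 2 and 3, dots refer to the gradient flow $\dot q=g$, along which $\dot{\hat g}=\Pi Q\hat g$. From (15) and $\operatorname{tr}(\Pi Q^2)=\operatorname{tr}[(\Pi Q\Pi)^2]+|\dot{\hat g}|^2$, we get
$$\dot\kappa+|\dot{\hat g}|^2\le\kappa^2,\qquad \tfrac d{dt}\log|g|=\Lambda-\kappa,\qquad \tfrac d{dt}\log k\le\kappa. \tag{17}$$

Start at $q^0\in\Omega_3$ with $\operatorname{div}\hat g(q^0)\le\delta/6$. Put $g_0=|g(q^0)|$ and $\kappa_0=\kappa(q^0)$. Let $T$ be the maximal existence time, $s$ the arclength, and $t_1=3/(\delta g_0)$. Since $\kappa_0t_1\le\frac12$, we have $\kappa\le2\kappa_0$ and $\int\kappa\,dt\le\log2$ up to time $\min(T,t_1)$.

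On that interval, as long as the path stays in $\Omega_1$, (17) gives
$$|g(s')|\ge\tfrac12|g(s)|e^{\delta(s'-s)}\qquad(s'\ge s).$$
This keeps the path in $\Omega_{3/2}$, so it never leaves $\Omega_1$. Integrating $dt=ds/|g|$ shows that $T<t_1$ and $T-t\le2/(\delta|g|)$. In particular, $s\to\infty$ as $t\to T$.

By (17), $\int_0^T|\dot{\hat g}|^2dt\le3\kappa_0$. Thus $\hat g$ has a limit $u$, and
$$|\hat g-u|^2\le3\kappa_0(T-t)=O(1/|g|).$$
Since $|g|$ grows exponentially in $s$, it follows that $q=su+O(1)$.

The function $\log k-\int\kappa\,dt$ is nonincreasing, so $k$ has a finite limit $k_\infty\ge\delta$. Also $k\ge k_\infty(1-2\kappa_0(T-t))$, whence
$$\Lambda\ge k_\infty|g|-4k_\infty\kappa_0/\delta. \tag{18}$$

*Step 3: $\alpha=k_\infty u$ is a wall.* For a unit vector $w\perp u$, the quantity $w^TQw\le2\kappa+2\Lambda|\hat g-u|^2$ is bounded on the path. It is therefore nonincreasing in the direction $u$ everywhere. By positivity, each vector measure $\mu_{q,u}w$ is supported in $(-\infty,0]$. So, for $s\ge0$,
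$$|Q(q+su)w|\le\Lambda(q),\qquad|\partial_sQ(q+su)w|\le\Lambda(q-u).$$
Put $x=u\cdot q$ and $\phi(x)=V(xu)$. Integrating these bounds and using the symmetry of mixed derivatives, we find on each half-tube of direction $u$ that
$$Q=\phi''(x)uu^T+O(1),\qquad u\cdot g=\phi'(x)+O(1),\qquad w\cdot g=O(1+|x|).$$
On the path, this gives $\Lambda=\phi''+O(1)$ and $|g|=\phi'+O(1)$. Hence $\phi''/\phi'\to k_\infty$, and the support of $\mu=u^T\mu_{0,u}u$ has maximum $k_\infty$.

By (18), $k_\infty\phi'-\phi''$ is bounded above as $x\to\infty$. Its derivative is $\int(k_\infty-\tau)e^{x\tau}d\mu$, so $\mu([0,k_\infty))=0$. Thus $\phi''=\mu(\{k_\infty\})e^{k_\infty x}+o(1)$ with a positive coefficient, and $\alpha$ is a wall.

Equations (17) and (18) also give $|g|\ge\frac12g_0e^{|\alpha|s-2|\alpha|/\delta}$ on the path. On the other hand, $|g|\sim c_\alpha|\alpha|e^{\alpha\cdot q}$ and $\alpha\cdot q\le\alpha\cdot q^0+|\alpha|s$. Comparing these,
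$$|g(q^0)|\le2c_\alpha|\alpha|e^{2|\alpha|/\delta}e^{\alpha\cdot q^0}. \tag{19}$$

*Step 4: the walls control the growth of $V$.* Let $\mathcal P$ be the convex hull of $\mathcal A\cup\{0\}$ and let $h_{\mathcal P}$ be its support function. For a unit vector $v$, put
$$h(v)=\lim_{s\to\infty}s^{-1}\log v^TQ(sv)v,$$
which exists in $(-\infty,\infty]$. Suppose $0<\delta<h(v)$. By log-convexity, $v^TQ(q)v\ge ce^{a\cdot q}$ for some $c>0$ and some $a$ with $a\cdot v>\delta$.

Integrating along $v$ shows that, for large $s$, we have $|g|\ge c'e^{sa\cdot v}$ on the ball of radius $6m/\delta$ about $sv$. That ball therefore lies in $\Omega_3$. By the divergence theorem, the mean of $\operatorname{div}\hat g$ over it is at most $\delta/6$, so (19) holds at one of its points. Since $\mathcal A$ is finite, letting $s\to\infty$ gives $\delta\le h_{\mathcal P}(v)$.

Thus $h\le h_{\mathcal P}$, and $v^TQ(sv)v\le\Lambda(0)e^{sh_{\mathcal P}(v)}$ for $s\ge0$. Two integrations give
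$$|V(q)|\le C(1+|q|)^2e^{h_{\mathcal P}(q)}.$$
The same bound holds for $\Lambda$, because convexity gives $\Lambda\le\Lambda*\varphi=V*\Delta\varphi$ for a radial mollifier $\varphi$.

*Step 5: the remainder is constant.* By Step 4, the measures $\mu_{q,u}$ with $|u|=1$ are supported in one interval $[-d,d]$. Hence $\|(u\cdot\nabla)^jQ\|\le d^j\Lambda$, and $Q$ extends to an entire function on $\mathbb C^m$. By (14), $\|Q(q+\mathrm iy)\|\le\Lambda(q)$.

The Paley–Wiener–Schwartz theorem [22, Theorem 7.3.1] states that an entire function bounded by a polynomial times $e^{h_{\mathcal P}(\operatorname{Re}z)}$ is the Laplace transform of a distribution supported in $\mathcal P$. Let $\nu$ be this distribution for
$$\tilde Q=Q-\sum_{\alpha\in\mathcal A}c_\alpha e^{\alpha\cdot q}\alpha\alpha^T.$$

Fix a wall $\alpha$ and a real $q$. The function $s\mapsto\tilde Q(q+s\alpha)$ has exponential type and is bounded on the imaginary axis. By Step 1, it is also bounded on $[0,\infty)$. By the Phragmén–Lindelöf principle, it is bounded for $\operatorname{Re}s\ge0$.

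The image of $e^{q\cdot\xi}\nu$ under $\xi\mapsto\alpha\cdot\xi$ is therefore supported in $(-\infty,0]$. As $q$ is arbitrary, $\varphi(\alpha\cdot\xi)\nu$ has zero Laplace transform for each $\varphi\in C_c^\infty(0,\infty)$. So every $\xi\in\operatorname{supp}\nu$ satisfies $\alpha\cdot\xi\le0$ for all walls. Such a $\xi$ is a nonnegative combination of walls, and hence $\xi=0$.

Thus $\tilde Q$ is a polynomial. Being bounded on $\mathrm i\mathbb R^m$, it is a constant $Q_\infty$. If $u$ is orthogonal to no wall, then $Q_\infty=\mu_{0,u}(\{0\})\ge0$. The limit in the definition of a wall gives $\alpha^TQ_\infty\alpha=0$, and so $Q_\infty\alpha=0$. ∎

### C. Integrality and Classification

*Lemma 6:* Let $\ell\ge0$ and $\varepsilon>0$. If the scalar potential with $V'(x)=e^x-\varepsilon e^{-\ell x/2}$ is moment-positive, then $\ell$ is a positive integer.

*Proof:* By translation and scaling, the hypothesis holds for every $\varepsilon>0$. By (M2), the coefficients $T_k$ of
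$$\tilde G=Q\lambda+\dot Q-Q^2/G=\sum(-1)^kT_k\lambda^{-k-1}$$
form a moment sequence. Substitution in (8) gives
$$\dot{\tilde G}=Z-\lambda\tilde G+\tilde G^2/Q,\qquad Z=\ddot Q+Q^2-\dot Q^2/Q.$$
Hence $T_0=Z$ and $T_{k+1}=\dot T_k+Q^{-1}\sum_{i+j=k-1}T_iT_j$. Direct expansion gives
$$Z=\varepsilon Z_1+O(\varepsilon^2),\qquad Z_1=(1+\ell/2)^2e^{-\ell x/2}(\ell p^2/2+e^x).$$
It follows that $T_k/\varepsilon$ tends to the $k$th time derivative of $Z_1$ along $\ddot x=-e^x$. On the solution $e^x=2\operatorname{sech}^2t$, the function $Z_1$ is a positive multiple of
$$\ell\cosh^\ell t+(1-\ell)\cosh^{\ell-2}t.$$
By (M1), this function is entire. Its behavior at $t=\mathrm i\pi/2$ forces $\ell=1$ or $\ell\in\{2,3,\dots\}$. ∎

We can now prove the classification.

*Theorem 2:* For a confining $V\in C^\infty(\mathbb R^m)$, the following are equivalent.

1. $V$ is universal.
2. Every $\lambda$ in the open first quadrant is nonexpanding.
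3. Every $\lambda\in\mathrm i(0,\infty)$ is nonexpanding.
4. $V$ is of Toda type.

If they fail, then on some ring as in Lemma 1 the linearized error has a positive Lyapunov exponent for a positive-measure set of leader initial states.

*Proof:* Theorem 1 and Lemma 2 show that 4 implies 1 and 3. Under 1, differentiation with respect to the initial error shows that the linearized error decays, and Lemma 1 then gives 2. Lemma 1 also turns the failure of 2 into the last assertion.

Assume 2 or 3. By Lemmas 3 and 5, $V$ is moment-positive and has the form (16). The connected components of $\mathcal A$ span orthogonal subspaces on which $Q_\infty$ vanishes. So $V$ splits into orthogonal summands, each confining and moment-positive. The summand without exponentials is a translated positive definite quadratic form. It remains to treat
$$V=\sum_jc_je^{\alpha_j\cdot q}+b\cdot q,$$
where the $\alpha_j$ form a connected obtuse family spanning $\mathbb R^r$.

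*The linear term vanishes.* Fix $j$. By Section II-C, there is $u$ with $\alpha_j\cdot u>0$ and $\alpha_k\cdot u<0$ for $k\ne j$. Translate by $su$, drop a constant, and multiply by $\varepsilon=e^{-s\alpha_j\cdot u}$. As $s\to\infty$, this gives moment-positive potentials
$$c_je^{\alpha_j\cdot q}+\varepsilon\,b\cdot q+o(\varepsilon)\quad\text{in }C^\infty_{\rm loc}.$$
At order $\varepsilon$, inequality (15) says that $b\cdot\alpha_j\le0$. If the family is dependent, its positive relation forces $b=0$.

Suppose the family is independent. We may then take $\alpha_j\cdot u=0$ instead, and the limit $c_je^{\alpha_j\cdot q}+b\cdot q$ is moment-positive. Lemma 6 with $\ell=0$, applied to its summand along $\alpha_j$, excludes $b\cdot\alpha_j<0$. So again $b=0$. But then $V$ is bounded on a ray, a contradiction. The family is therefore dependent and has $r+1$ members.

*Integrality.* Let $\ell=-2\alpha_j\cdot\alpha_k/|\alpha_j|^2\geq0$, with $j\ne k$. If $r=1$, then $\ell$ is an integer by Lemma 6.

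If $r\ge2$, choose $u$ orthogonal to $\alpha_k$ and having negative inner product with all members other than $\alpha_j,\alpha_k$. The positive relation gives $\alpha_j\cdot u>0$. The same rescaling produces moment-positive potentials
$$c_je^{\alpha_j\cdot q}+\varepsilon c_ke^{\alpha_k\cdot q}+o(\varepsilon).$$
Take $w\perp\alpha_j$ with $w\cdot\alpha_k\ne0$. At $\varepsilon=0$, every $S_l$ is a scalar multiple of $\alpha_j\alpha_j^T$. So $S_lw=O(\varepsilon)$, and the products in (12) contribute only $O(\varepsilon^2)$ to $w^TS_lw$. Thus
$$\varepsilon^{-1}w^TS_lw\to c_k(w\cdot\alpha_k)^2\frac{d^l}{dt^l}e^{\alpha_k\cdot q(t)},$$
where $q(t)$ moves in the potential $c_je^{\alpha_j\cdot q}$. One such motion is
$$q(t)=q^*-\frac{2\alpha_j}{|\alpha_j|^2}\log\cosh t,\qquad c_j|\alpha_j|^2e^{\alpha_j\cdot q^*}=2.$$
On it, $e^{\alpha_k\cdot q}$ is a positive multiple of $\cosh^\ell t$. By (M1) this function is entire, so $\ell$ is an integer. This proves (2). ∎

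The next result shows that the locality in Theorem 1 cannot be removed in the nonlinear cases.

*Corollary 1:* Let $V$ be smooth, confining and universal. All solutions of (6) synchronize, for every leader motion and every rooted graph, if and only if $V$ is quadratic.

*Proof:* For quadratic $V$ the error system is linear, so local convergence is global. Otherwise, restrict to an affine Toda factor, and let $\omega^2$ be the largest eigenvalue of $Q$ at its unique equilibrium.

On this factor, $q\cdot\nabla V\ge3V>0$ for large $|q|$. Under this condition the leader equation has infinitely many $T$-periodic solutions for every $T>0$ [23]. Choose a nonconstant one with $T<2\pi/\omega$.

A single follower obeys $\ddot q_1+\nabla V(q_1)=w_{10}(\dot q_0-\dot q_1)$. At $w_{10}=0$, the equilibrium is a nondegenerate $T$-periodic solution. By the implicit function theorem, for small $w_{10}>0$ there is a $T$-periodic solution within $O(w_{10})$ of the equilibrium. It does not approach $q_0$. ∎

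*Remark 2:* For $\lambda=2\mathrm ik$, equation (7) is equivalent to $\ddot\psi+(k^2+Q)\psi=0$. This governs the perturbation of wavenumber $k$ of a spatially homogeneous solution of $\phi_{tt}-\phi_{xx}+\nabla V(\phi)=0$. Theorem 2 therefore also classifies the smooth confining potentials for which, at each $k>0$, almost every homogeneous oscillation is free of exponential parametric instability.

## V. Examples

For $m=1$, the two integers in (2) have product $4$. They are $(2,2)$ or $(1,4)$, which together with the harmonic case gives the list (1).

For $m\ge2$, write $q=(x_1,\dots,x_m)$ and $x_{m+1}=x_1$. The periodic Toda chain with a harmonically confined center of mass,
$$V(q)=\sum_{k=1}^me^{x_k-x_{k+1}}+\tfrac12\Big(\sum_{k=1}^mx_k\Big)^2,$$
is universal. Theorem 1 applies to each of its motions, whatever the amplitude and whether or not the motion is periodic.

The Duffing force $q+q^3$ and the force $e^q-1$ are not universal. Neither is any nonaffine globally Lipschitz force with a smooth confining potential.

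The pendulum potential $-\cos q$ is not confining, but the proof of Lemma 3 applies with $q$ taken modulo $2\pi$. Universality would give $S_0=\cos q\ge0$ for all $q$, so the pendulum fails too. Each of these failures concerns some graph and some weights, and does not exclude synchronization on a particular network.

## VI. Conclusion

We have classified the smooth confining potentials for which velocity coupling gives local exponential synchronization to every leader motion on every fixed rooted digraph. They are the orthogonal sums of positive definite quadratic and affine Toda potentials. Each can replace the harmonic integral action of [2], giving local adaptive synchronization of uncertain mechanical systems without distributed observers. Within this class, global synchronization on all rooted digraphs holds only for the quadratic potentials.
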